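# VARIATIONAL TRAPS FOR FARSIGHTED AGENTS: EKELAND'S PRINCIPLE AND CONSISTENT PLANS UNDER CONTINUOUS NONTRANSITIVE DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When domination varies with the position, worthwhile moves may cycle and the Ekeland variational principle fails. We recover the principle by letting the agent anticipate her own later moves. Suppose that the cost to move is a complete metric, or a quasimetric that is complete in a two-sided sense, and that the advantage to move is separately continuous and bounded above in the destination. Then some set of positions is worthwhile to enter from everywhere, and every departure from it is deterred by a finite continuation that all later selves find worthwhile. No transitivity, acyclicity or convexity is assumed. The principle covers the efficiency and nondomination relations for continuous quasibounded objectives and continuous, uniformly solid domination structures. It also yields a pure plan that stops after finitely many moves from every history, is exactly optimal on the above set, and is $\delta$-optimal elsewhere. If the sets of worthwhile destinations are compact, we obtain an exact subgame-perfect equilibrium, even with zero costs.

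## 1. Introduction

A domination structure, in the sense of Yu [25], assigns to each value $y$ of a vector objective its own set $\mathcal D(y)$ of deteriorating directions. Bao, Mordukhovich, Soubeyran and Tammer [6] proved two versions of the Ekeland variational principle (EVP) [14] in this framework. Following the behavioral reading of EVP in [3], they interpreted them as existence theorems for *variational traps*. These are positions that an agent who pays for moving wants to reach and does not want to leave.

Variable domination is meant to describe preferences that change when the agent moves. Yet the hypotheses of [6] make every succession of worthwhile moves worthwhile as a whole, so the agent never comes into conflict with her earlier preferences. If such conflicts are allowed, traps in the sense of [6] may fail to exist even with three positions.

An agent who knows that her preferences will change judges a move by where it finally leads and by the total cost of getting there. This is the problem of consistent planning posed by Strotz [24]. We show that, for such an agent, the existence of traps needs no compatibility between the preferences held at different positions beyond continuity. There are three results.

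- **A variational principle** (Theorems 4.2 and 4.3). A system of farsighted traps exists for every separately continuous advantage that is bounded above in the destination, on a space that is complete in the sense of Section 4. A lower semicontinuous potential may be added to the advantage. The case of a potential alone is EVP in its nonstrict form.
- **Its vector form** (Theorem 4.4). For continuous quasibounded objectives and continuous domination structures that absorb a fixed solid cone, we obtain ex ante and ex post farsighted traps with the usual localization estimate. The domination sets need not be convex, conic or nested.
- **Consistent plans** (Theorem 5.1). Under the same hypotheses, the traps are sustained by a pure plan that always stops. The plan is exactly optimal at the traps and optimal within any prescribed $\delta>0$ elsewhere. It is exactly optimal everywhere if the sets of worthwhile destinations are compact.

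Section 2 defines the solution concepts and relates them. Section 3 reviews earlier results and shows where they stop. Section 4 proves the variational principles. Section 5 applies them to the behavioral model and shows that several of the restrictions are necessary.

## 2. Solution Concepts for Agents with Variable Domination Structures

Let $X$ be a nonempty set of positions. The *cost to move* is a quasimetric $q:X\times X\to[0,\infty)$. As in [6], this means only that $q(x,x)=0$ and that the triangle inequality holds. The *advantage to move* is a function $A:X\times X\to\mathbb R$ with $A(x,x)=0$. The number $A(x,u)$ is what the self at $x$ gains if the agent ends at $u$. The set of *worthwhile destinations* is
$$W(x):=\{u\in X\mid A(x,u)\ge q(x,u)\}.$$

**Definition 2.1 (advantages generated by domination).** Let $Y$ be a normed space, $f:X\to Y$, $\mathcal D:Y\rightrightarrows Y$ and $k\in Y\setminus\{0\}$. Fix one of the three viewpoints
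$$D(x,u):=\mathcal D(f(x)),\qquad D(x,u):=\mathcal D(f(u)),\qquad D(x,u):=\mathcal D(f(x))\cap\mathcal D(f(u)),$$
and put
$$A(x,u):=\sup\{t\in\mathbb R\mid f(x)-f(u)-tk\in D(x,u)\}.\tag{1}$$

The first viewpoint is the efficiency (ex ante) relation of [6], and the second is the nondomination (ex post) relation. The third requires a move to be attractive beforehand and not regretted afterwards. Up to signs, (1) is the Gerstewitz scalarization [16]. It is finite and vanishes on the diagonal under the assumptions of Theorem 4.4.

**Definition 2.2 (paths and balances).** A *path* is a finite sequence $\pi=(x_0,\dots,x_n)$ in $X$, with $n\ge0$ and repetitions allowed. Its *end*, *cost* and *balance* are
$$e(\pi):=x_n,\qquad c(\pi):=\sum_{j=0}^{n-1}q(x_j,x_{j+1}),\qquad B(\pi):=A(x_0,x_n)-c(\pi).$$
The path is *worthwhile* if $B(x_j,\dots,x_n)\ge0$ for all $j<n$. It is *strictly worthwhile* if all these inequalities are strict. For $w\in X$ and $S\subseteq X$, let $\Pi_S(w)$ be the set of strictly worthwhile paths $(w,x_1,\dots,x_n)$ with $x_1,\dots,x_n\in S$.

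The one-point path $(w)$ always belongs to $\Pi_S(w)$. We write $x\pi$ for the path obtained by putting $x$ in front of $\pi$. The triangle inequality gives
$$B(xu\pi)\le B(x\pi).\tag{2}$$

**Definition 2.3 (myopic and farsighted traps).** A point $x$ is a *myopic trap* if $A(x,u)\le q(x,u)$ for all $u\in X$. A set $T\subseteq X$ is a *trap system* if the following hold.

- **(S1)** For every $x\in X$ there is $w\in T$ such that $B(x\pi)\ge0$ for all $\pi\in\Pi_T(w)$.
- **(S2)** For all $x,w\in T$ there is $\pi\in\Pi_T(w)$ such that $B(x\pi)\le0$.

The points of a trap system are called *farsighted traps*.

By (S1), the set $T$ is nonempty, and each self can enter it without loss whichever strictly worthwhile continuation in $T$ follows. By (S2), no self in $T$ is sure to gain by moving within $T$.

Next we define the game among the selves. Each self either *stays*, which ends the process, or moves and hands over to the self at the new position. Staying is final because preferences change only through moves. The payoff of a self is the balance of the path that starts with her.

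**Definition 2.4 (consistent plans).** A *history* is a path. A *plan* assigns to each history either the action "stay" or a next position. Given $\delta\ge0$, a plan is *$\delta$-consistent* if the following hold for every history $h$, where $x=e(h)$.

- **(a)** When followed after $h$, the plan stays after finitely many moves. The resulting path $P(h)$, which starts at $x$, satisfies $B(P(h))\ge0$.
- **(b)** $B(xP(hu))\le B(P(h))+\delta$ for all $u\in X$.
- **(c)** If the plan stays at $h$, then $B(xP(hu))\le0$ for all $u\in X$.

A $0$-consistent plan is a pure subgame-perfect equilibrium, whatever payoffs are assigned to endless plays.

**Proposition 2.5 (relationships between traps).** *Let $T$ be a trap system.*

**(i)** *For all $x\in T$ and $u\in X$ there is a worthwhile path $p=(u,u_1,\dots,u_n)$ with $n\ge1$, $u_1,\dots,u_n\in T$ and $B(xp)\le0$.*

**(ii)** *Every $x$ with $W(x)=\{x\}$ belongs to $T$.*

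**(iii)** *Every point of $T$ is a myopic trap, provided that*
$$A(x,w)\ge A(x,u)+A(u,w)\quad\text{whenever }A(x,u)\ge0\text{ and }A(u,w)\ge0.\tag{3}$$

**Proof.** For (i), take the point $w$ given by (S1) for $u$, and then the path $\pi$ given by (S2) for $x$ and $w$. The path $p=u\pi$ is worthwhile, and $B(xp)\le0$ by (2). Assertion (ii) follows from (S1) with $\pi=(w)$.

For (iii), suppose that $x\in T$ and $B(x,u)>0$, and take $p$ from (i). Since $A(u,e(p))\ge c(p)\ge0$, condition (3) gives $B(xp)\ge B(x,u)+B(p)>0$. This contradicts the choice of $p$. ∎

## 3. Overview of Known Results and Their Limits

**Variational principles.** Theorem 4.7 of [6] works with the frozen set $\Theta=\mathcal D(f(x_0))$ and assumes $\Theta+\Theta\subseteq\Theta$. It returns to the variable structure under the inclusion $\mathcal D(f(x_*))\subseteq\Theta$. Theorem 4.14 of [6] assumes, among other conditions, that
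$$f(u)-f(w)\in\mathcal D(f(w))\ \Longrightarrow\ \mathcal D(f(w))+\mathcal D(f(u))\subseteq\mathcal D(f(w)).\tag{4}$$
Related principles use inclusions between domination sets or give conclusions for a scalarized function; see [4, 5], and [12] for more recent optimality conditions.

For bifunctions, EVP is known under the triangle inequality [22, 7] and under cyclic antimonotonicity [9]. The principle studied in [20] needs no transitivity, but it admits an orbit of infinite length as an alternative conclusion. That alternative occurs in very simple models.

**Example 3.1 (no myopic trap).** Let $X=\mathbb Z/3\mathbb Z$, and let $q=1$ off the diagonal. Take $Y=\mathbb R^3$ with unit vectors $\mathbf e_i$, and put $k=(1,1,1)$, $f(i)=9\mathbf e_i$ and
$$\mathcal D(f(i))=\{v\in\mathbb R^3\mid 3v_{i-1}+2v_i+v_{i+1}\ge0\}.$$
These are convex cones containing $\mathbb R^3_+$. All three viewpoints give $A(i,i\pm1)=\pm3/2$. Hence $B(i,i+1)=1/2$, and there is no myopic trap.

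However, $T=X$ is a trap system. Condition (S1) holds with $w=x$. In (S2), one-point paths suffice except for the move from $i$ to $i+1$, which is deterred by the continuation $(i+1,i+2)$.

**Farsightedness and consistent plans.** Comparing each position on a path with its end goes back to Harsanyi [19]. Deterrence by one unfavorable continuation is the idea behind Chwe's consistent sets [10]. For finite $X$ and $q=0$, trap systems are, up to ties, the covering sets of Dutta [13] in the upward form of [8]. In the same finite case, the existence of a pure subgame-perfect equilibrium is essentially the theorem of Kuipers, Flesch, Schoenmakers and Vrieze on free transition games [21]. Farsighted stability with transaction costs was studied in [2] for finitely many states under acyclicity assumptions.

For infinite games, Harris [18] obtains exact equilibria from compactness and continuity of payoffs on the space of plays. That continuity generally fails here, since the agent can wander for a long time at negligible cost and then make a decisive move. Results for discontinuous payoffs, such as [15], give approximate equilibria unless the payoffs have finite range. With infinitely many players, even approximate equilibria may fail to exist [11]. An approximate equilibrium would also be too weak for our purpose. For a scalar objective it stops at an approximate minimizer, whereas the exact condition (c) of Definition 2.4 produces an Ekeland point.

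## 4. New Variational Principles without Transitivity

For $S\subseteq X$ and $x,w\in X$, define the *secured advantage* and the *secured balance* by
$$H_S(x,w):=\inf_{\pi\in\Pi_S(w)}\big[A(x,e(\pi))-c(\pi)\big],\qquad G_S(x,w):=H_S(x,w)-q(x,w)=\inf_{\pi\in\Pi_S(w)}B(x\pi).$$
Both take values in $[-\infty,\infty)$. Part (iv) of the next lemma is our substitute for transitivity. It says that a move that is sure to benefit one self does not lower the secured advantage of *any* self, even after its cost is deducted.

**Lemma 4.1 (properties of secured advantages).** *Let $X$ be a metric space on which $A$ and $q$ are separately continuous. Then:*

**(i)** *$H_S\le A$, and $H_S(x,x)=0$ for all $x$.*

**(ii)** *$H_S(x,\cdot)$ is upper semicontinuous.*

**(iii)** *If $S'\subseteq\operatorname{cl}S$, then $H_{S'}\ge H_S$.*

**(iv)** *If $w\in S$ and $B(u\pi)>0$ for all $\pi\in\Pi_S(w)$, then*
$$H_S(z,w)\ge H_S(z,u)+q(u,w)\quad\text{for all }z\in X.$$

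**Proof.** The one-point path gives $H_S\le A$. Since $B(\pi)\ge0$ on $\Pi_S(x)$, we also have $H_S(x,x)=0$.

For (ii) and (iii), fix $x\in X$, $t\in\mathbb R$ and $n\ge0$. Consider the following conditions on $\pi=(x_0,\dots,x_n)$:
$$A(x,x_n)-c(\pi)<t,\qquad B(x_j,\dots,x_n)>0\quad(0\le j<n).\tag{5}$$
These are finitely many strict inequalities whose left-hand sides are continuous in each $x_j$ separately. They therefore persist when a single point of $\pi$ is slightly perturbed.

Perturbing $x_0$ shows that $\{w\mid H_S(x,w)<t\}$ is open, which is (ii). If $H_{S'}(x,w)<t$, take $\pi\in\Pi_{S'}(w)$ satisfying (5). Replace $x_1,\dots,x_n$, one at a time, by sufficiently close points of $S$. This gives $H_S(x,w)<t$ and proves (iii).

In (iv), we have $u\pi\in\Pi_S(u)$ for every $\pi\in\Pi_S(w)$. Hence
$$H_S(z,u)\le A(z,e(\pi))-c(\pi)-q(u,w),$$
and it remains to take the infimum over $\pi$. ∎

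Call a sequence $\{x_n\}$ a *worthwhile chain* if $B(x_j,\dots,x_l)\ge0$ for all $j<l$.

**Theorem 4.2 (existence of trap systems).** *Let $X$ be a metric space, whose metric need not be related to $q$. Assume:*

- **(A1)** (continuity condition) *$A$ and $q$ are separately continuous.*
- **(A2)** (chain condition) *Every worthwhile chain has a convergent subsequence.*

*Then there is a trap system $T$ with the following additional property.*

- **(S3)** *If $W(x)$ is compact, then $G_T(x,\cdot)$ attains its maximum over $T$.*

*Condition* (A2) *holds whenever all the sets $W(x)$ are compact.*

**Proof.** The last assertion holds because a worthwhile chain lies in $W(x_0)$.

We construct $T$ by transfinite recursion. Fix a choice function on the nonempty subsets of $X$. At stage $\xi$ we have a set $I_\xi\subseteq X\times\mathbb R$ of *markers* and a map $r_\xi:I_\xi\to X$ giving their positions. The marker $(x,t)$ will always sit at a position that secures a balance of at least $t$ to the self at $x$. Put
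$$T_\xi:=r_\xi(I_\xi),\qquad H_\xi:=H_{T_\xi},\qquad G_\xi:=G_{T_\xi}.$$
We maintain the following properties for all $\eta\le\xi$, $i,j\in I_\eta$ and $z\in X$.

- **(P1)** $I_\eta\subseteq I_\xi$ and $T_\xi\subseteq\operatorname{cl}T_\eta$. By Lemma 4.1(iii), this implies $H_\xi\ge H_\eta$.
- **(P2)** $H_\xi(z,r_\xi(i))\ge H_\eta(z,r_\eta(i))+q(r_\eta(i),r_\xi(i))$.
- **(P3)** If $r_\eta(i)=r_\eta(j)$, then $r_\xi(i)=r_\xi(j)$.

Start with $I_0:=X\times\{0\}$ and $r_0(x,0):=x$. To pass from $\xi$ to $\xi+1$, perform one of the two operations below. Stop if neither is possible.

*Merging.* Choose $u,w\in T_\xi$ such that $B(u\pi)>0$ for all $\pi\in\Pi_{T_\xi}(w)$. Move all the markers located at $u$ to $w$. Note that $u\ne w$, because $B(u,w)>0$.

*Insertion.* Choose $(x,t)\in(X\times\mathbb R)\setminus I_\xi$ and $v\in\operatorname{cl}T_\xi$ such that $G_\xi(x,v)\ge t$. Add the marker $(x,t)$ at $v$.

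**Claim 1:** *Both operations preserve* (P1)–(P3).

Properties (P1) and (P3) are immediate. By the triangle inequality, it suffices to check (P2) between the stages $\xi$ and $\xi+1$. For a marker that does not move, it follows from $H_{\xi+1}\ge H_\xi$. For a marker moved from $u$ to $w$, Lemma 4.1(iv) gives
$$H_{\xi+1}(z,w)\ge H_\xi(z,w)\ge H_\xi(z,u)+q(u,w).$$

Now let $\lambda$ be a limit ordinal, and suppose that all earlier stages have been constructed.

**Claim 2:** *If $i\in I_\beta$ and $\beta<\lambda$, then $\{r_\xi(i)\mid\beta\le\xi<\lambda\}$ has compact closure.*

Every sequence of ordinals has a nondecreasing subsequence. So it suffices to find a convergent subsequence of $x_n:=r_{\xi_n}(i)$ when $\beta\le\xi_0\le\xi_1\le\cdots<\lambda$. For $j<l$, apply (P2) repeatedly with $z=x_j$ and use Lemma 4.1(i):
$$A(x_j,x_l)\ge H_{\xi_l}(x_j,x_l)\ge H_{\xi_j}(x_j,x_j)+c(x_j,\dots,x_l)=c(x_j,\dots,x_l).$$
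Thus $\{x_n\}$ is a worthwhile chain, and (A2) applies.

**Claim 3:** *The construction extends to stage $\lambda$.*

Put $I_\lambda:=\bigcup_{\xi<\lambda}I_\xi$. For $i\in I_\beta$ with $\beta<\lambda$, the set
$$K(i):=\bigcap_{\beta\le\eta<\lambda}\operatorname{cl}\{r_\xi(i)\mid\eta\le\xi<\lambda\}$$
is nonempty by Claim 2 and does not depend on $\beta$. Let $r_\lambda(i)$ be the element of $K(i)$ selected by the choice function.

Property (P1) at the earlier stages gives $K(i)\subseteq\operatorname{cl}T_\eta$ for all $\eta<\lambda$, so (P1) holds at $\lambda$. Two markers that have met have the same set $K(i)$, so (P3) holds too.

To verify (P2), fix $\eta<\lambda$, $i\in I_\eta$ and $z\in X$. By Lemma 4.1(ii) and (A1), the set
$$\{v\in X\mid H_\lambda(z,v)-q(r_\eta(i),v)\ge H_\eta(z,r_\eta(i))\}$$
is closed. It contains $r_\xi(i)$ for $\eta\le\xi<\lambda$, by (P2) at stage $\xi$ and the inequality $H_\lambda\ge H_\xi$. Therefore it contains $r_\lambda(i)$.

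**Claim 4:** *The recursion stops.*

Each insertion uses a new element of $X\times\mathbb R$. Each merging brings together two markers that were at different positions, and by (P3) these two never separate again. Distinct mergings can therefore be labeled by distinct pairs of markers. So the operations performed inject into a fixed set, and they cannot continue through all ordinals.

**Claim 5:** *If the recursion stops at $\xi$, then $T:=T_\xi$ satisfies* (S1)–(S3).

Since no merging is possible, (S2) holds.

Suppose that the marker $i=(x,t)$ first appears at stage $\eta$. Then $G_\eta(x,r_\eta(i))\ge t$. For $\eta=0$ this is Lemma 4.1(i), and otherwise it follows from the insertion rule and (P1). Now (P2) and the triangle inequality give
$$G_T(x,r_\xi(i))\ge H_\eta(x,r_\eta(i))+q(r_\eta(i),r_\xi(i))-q(x,r_\xi(i))\ge G_\eta(x,r_\eta(i))\ge t.\tag{6}$$
Applied to the markers $(x,0)$, this is (S1).

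Finally, let $W(x)$ be compact. The function $G_T(x,\cdot)$ is upper semicontinuous, negative outside $W(x)$, and nonnegative at some point of $T$. Hence it attains a finite maximum $t$ over $\operatorname{cl}T$. Since no insertion is possible, $(x,t)\in I_\xi$. By (6), the maximum is attained at the point $r_\xi(x,t)\in T$. ∎

Transfinite proofs of EVP are classical (see [17]), and the successive removal of covered points is familiar for finite sets. The difficulty in the infinite case is that a marker may accumulate at a position that was vacated earlier. The construction readmits such positions. Thus the sets $T_\xi$ need not decrease, although their closures do, and Lemma 4.1(iii) shows that this is enough.

We now replace the chain condition by completeness. Call $(X,q)$ *complete* if $d(x,u):=\max\{q(x,u),q(u,x)\}$ is a metric and every sequence with $\sum_nq(x_n,x_{n+1})<\infty$ converges with respect to $d$. Topological notions on such a space refer to $d$. Every complete metric is an example. So is every quasimetric lying between two positive multiples of a complete metric.

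**Theorem 4.3 (farsighted Ekeland principle).** *Let $(X,q)$ be complete, and assume:*

- **(B1)** (continuity condition) *$A(x,u)=\varphi(x)-\varphi(u)+b(x,u)$, where $\varphi:X\to\mathbb R$ is lower semicontinuous, and $b:X\times X\to\mathbb R$ is separately continuous and vanishes on the diagonal.*
- **(B2)** (boundedness condition) *$\sup_{u\in X}A(x,u)<\infty$ for every $x\in X$.*

*Then there is a trap system satisfying* (S3).

**Proof.** On the closed set $X':=\{(x,t)\in X\times\mathbb R\mid t\ge\varphi(x)\}$, put
$$A'((x,t),(u,s)):=t-s+b(x,u),\qquad q'((x,t),(u,s)):=q(x,u).$$
These data satisfy (A1). Primes will refer to them.

Let $\{(x_n,t_n)\}$ be a worthwhile chain in $X'$. Then
$$0\le\sum_{j<n}q(x_j,x_{j+1})\le t_0-t_n+b(x_0,x_n)\le t_0-\varphi(x_0)+A(x_0,x_n).$$
By (B2) and completeness, $\{x_n\}$ converges. Moreover, $\varphi(x_n)\le t_n\le t_0+b(x_0,x_n)$, so $\{t_n\}$ is bounded by (B1). This verifies (A2). Theorem 4.2 gives a trap system $T'\subseteq X'$ with property (S3).

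We claim that $T'$ lies in the graph of $\varphi$. Suppose that $(x,t)\in T'$ and $t>\varphi(x)$. Take the point $w'\in T'$ given by (S1) for $(x,\varphi(x))$. For every $\pi\in\Pi_{T'}(w')$,
$$B'((x,t)\pi)=t-\varphi(x)+B'((x,\varphi(x))\pi)>0,$$
which contradicts (S2).

A path in the graph has the same balance as its projection to $X$. Hence the projection $T$ of $T'$ is a trap system. If $W(x)$ is compact, then so is
$$W'(x,\varphi(x))=\{(u,s)\mid u\in W(x),\ \varphi(u)\le s\le\varphi(x)+b(x,u)-q(x,u)\}.$$
Indeed, this set is closed, and $s$ is bounded on it by (B1). So (S3) passes from $T'$ to $T$. ∎

**Theorem 4.4 (variational principle under variable domination).** *Let $(X,q)$ be complete, let $Y$ be a normed space, let $C\subseteq Y$ be a convex cone containing $0$, and let $k\in\operatorname{int}C$. Assume:*

- **(C1)** (objective) *$f:X\to Y$ is continuous, and $f(X)\subseteq M+C$ for some bounded set $M$.*
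- **(C2)** (domination sets) *For each $y\in f(X)$, the set $\mathcal D(y)$ is closed, has $0$ on its boundary, and satisfies $\mathcal D(y)+C\subseteq\mathcal D(y)$.*
- **(C3)** (continuity of domination) *If $y_n\to y$ in $f(X)$, then $\mathcal D(y_n)\to\mathcal D(y)$ in the Painlevé–Kuratowski sense.*

*Fix $\varepsilon>0$ and any of the three viewpoints in Definition 2.1. Then the advantage* (1) *and the cost $\sqrt\varepsilon\,q$ satisfy the hypotheses of Theorem 4.3. The resulting trap system $T$ has the following properties.*

**(i)** *For every $x_0\in X$ there is $x_*\in T$ with*
$$f(x_0)-f(x_*)-\sqrt\varepsilon\,q(x_0,x_*)k\in D(x_0,x_*).$$

**(ii)** *For all $x_*\in T$ and $u_0\in X$ there are $n\ge1$ and $u_1,\dots,u_n\in T$ such that, with $c_j:=\sum_{i=j}^{n-1}q(u_i,u_{i+1})$,*
$$f(u_j)-f(u_n)-\sqrt\varepsilon\,c_jk\in D(u_j,u_n)\qquad(0\le j<n),$$
$$f(x_*)-f(u_n)-\sqrt\varepsilon\,\big(q(x_*,u_0)+c_0\big)k\notin\operatorname{int}D(x_*,u_n).$$

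**(iii)** *If $f(x_0)-f(u)-\varepsilon k\notin D(x_0,u)\setminus\{0\}$ for all $u\in X$, then the point in* (i) *satisfies $q(x_0,x_*)\le\sqrt\varepsilon$.*

For the first two viewpoints, the hypothesis of (iii) says that $x_0$ is $\varepsilon k$-efficient or $\varepsilon k$-nondominated, respectively.

**Proof.** For $y\in f(X)$ and $v\in Y$, put
$$\ell(y,v):=\sup\{t\mid v-tk\in\mathcal D(y)\}.$$
We have $\ell(y,0)=0$. Indeed, $0\in\mathcal D(y)$, while $-tk\in\mathcal D(y)$ with $t>0$ would make $0$ an interior point of $\mathcal D(y)$.

Choose $r>0$ such that $C$ contains the closed ball of radius $r$ about $k$. Then $v'-v+r^{-1}\|v'-v\|k\in C$ for all $v,v'\in Y$. Together with (C2), this shows that $\ell(y,\cdot)$ is finite and $r^{-1}$-Lipschitz. Condition (C2) also shows that $\ell(y,\cdot)$ is nondecreasing with respect to $C$ and that
$$\ell(y,v)\ge t\iff v-tk\in\mathcal D(y),\qquad \ell(y,v)>t\iff v-tk\in\operatorname{int}\mathcal D(y).\tag{7}$$

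Let $y_n\to y$ in $f(X)$. If $\ell(y_n,v)\ge t$ for infinitely many $n$, then $v-tk\in\mathcal D(y)$ by (C3). Hence $\limsup_n\ell(y_n,v)\le\ell(y,v)$. Conversely, for $t=\ell(y,v)$, condition (C3) provides $v_n\in\mathcal D(y_n)$ with $v_n\to v-tk$. Then
$$\ell(y_n,v)\ge t-r^{-1}\|v_n+tk-v\|\to t.$$
Thus $\ell$ is continuous in $y$, and the Lipschitz bound makes it jointly continuous.

The advantage $A(x,u)$ equals $\ell(f(x),f(x)-f(u))$, or $\ell(f(u),f(x)-f(u))$, or the minimum of the two. So (B1) holds with $\varphi=0$. If $f(u)\in m+C$ with $m\in M$, monotonicity gives $A(x,u)\le r^{-1}\|f(x)-m\|$, which proves (B2).

By (7), assertion (i) follows from (S1), and (ii) is Proposition 2.5(i). The hypothesis of (iii) gives $A(x_0,\cdot)\le\varepsilon$, because $0\notin\operatorname{int}D(x_0,u)$. Hence $\sqrt\varepsilon\,q(x_0,x_*)\le A(x_0,x_*)\le\varepsilon$. ∎

**Comment 4.5.** **(a)** Take $b=0$ and $\varphi$ bounded below in Theorem 4.3. Then (3) holds. By (S1) and Proposition 2.5(iii), each $x_0$ admits $x_*$ with
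$$\varphi(x_*)+q(x_0,x_*)\le\varphi(x_0),\qquad\varphi(u)+q(x_*,u)\ge\varphi(x_*)\quad\text{for all }u\in X.$$
This is EVP in its nonstrict form.

**(b)** In the setting of Theorem 4.4, condition (4) implies (3) for the ex post advantage. A constant structure $\Theta$ with $\Theta+\Theta\subseteq\Theta$ also gives (3). In these cases our traps are myopic, and we recover the conclusions of [6] with the interior of the domination set in the exclusion condition.

**(c)** Our topological hypotheses are stronger than those of [6], which allows linear image spaces, discontinuous objectives and forward convergence. We therefore do not recover its theorems in their full generality. What we remove are the additivity and inclusion conditions on the domination sets.

## 5. Consistent Plans in Behavioral Sciences

### 5.1. Existence of Consistent Plans

Condition (S2) deters a move by a continuation that the later selves prefer to staying. For this to be credible, they must also have no better move available. We show that this can be arranged. The description of a plan by paths, with a new path after each deviation, is the standard device of Abreu [1].

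**Theorem 5.1 (consistent plans).** *Assume one of the following:*

- *the hypotheses of Theorem 4.3 hold;*
- *$X$ is a metric space,* (A1) *holds, and all the sets $W(x)$ are compact.*

*Let $T$ be the trap system given by Theorem 4.3 or Theorem 4.2, respectively. For every $\delta>0$ there is a $\delta$-consistent plan with these properties.*

**(i)** *An agent who starts in $T$ stays. An agent who starts outside $T$ makes one move into $T$ and stays.*

**(ii)** *Every prescribed move leads into $T$, and the plan stays only at points of $T$.*

**(iii)** *Condition* (b) *of Definition 2.4 holds with $\delta=0$ whenever $x\in T$ or $W(x)$ is compact.*

*In particular, if all the sets $W(x)$ are compact, the plan is an exact pure subgame-perfect equilibrium that stops after finitely many moves from every history.*

**Proof.** Put $g(x):=\sup_{w\in T}G_T(x,w)$. This number is nonnegative by (S1), and it is finite by (B2) or (S3).

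We choose an entry point $\rho(x)\in T$ for each $x$. For $x\in T$, let $\rho(x):=x$. For $x\notin T$, use the first of the following rules that applies.

1. If some $w\in T$ satisfies $B(x\pi)>g(x)$ for all $\pi\in\Pi_T(w)$, take such a $w$.
2. If the supremum defining $g(x)$ is attained, take a maximizer.
3. Otherwise $g(x)>0$ by (S1). Take $w\in T$ with $G_T(x,w)\ge\max\{0,g(x)-\delta\}$.

Put $\delta(x):=\delta$ if rule 3 is used at $x$, and $\delta(x):=0$ at all other points. By (S3), $\delta(x)=0$ whenever $W(x)$ is compact. Define the *admissible paths* by
$$\mathcal P(x):=\Pi_T(x)\quad(x\in T),\qquad\mathcal P(x):=\{x\pi\mid\pi\in\Pi_T(\rho(x))\}\quad(x\notin T).$$
Every admissible path has nonnegative balance, and each of its tails is admissible.

**Claim:** *For all $p\in\mathcal P(x)$ and $u\in X$ there is $p'\in\mathcal P(u)$ with $B(xp')\le B(p)+\delta(x)$.*

It suffices to find $\pi\in\Pi_T(\rho(u))$ with $B(x\pi)\le B(p)+\delta(x)$. We then take $p'=\pi$ if $u\in T$. Otherwise we take $p'=u\pi$ and use (2). There are three cases.

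- If $x\in T$, then (S2) gives $\pi$ with $B(x\pi)\le0\le B(p)$.
- If rule 1 is used at $x$, then $G_T(x,\rho(u))\le g(x)<B(p)$. Hence some $\pi$ satisfies $B(x\pi)<B(p)$.
- If rule 2 or 3 is used at $x$, then rule 1 fails for $w=\rho(u)$. Hence some $\pi$ satisfies $B(x\pi)\le g(x)$, and $g(x)\le B(p)+\delta(x)$ by the choice of $\rho(x)$.

This proves the claim.

We now assign to each history $h$ a path $P(h)\in\mathcal P(e(h))$, by induction on the length of $h$. For $h=(x)$, take $(x)$ if $x\in T$ and $(x,\rho(x))$ otherwise. Suppose that $P(h)$ is defined, and let $u\in X$. If $u$ is the second point of $P(h)$, obtain $P(hu)$ by deleting the first point of $P(h)$. In every other case, let $P(hu)$ be the path that the claim provides for $p=P(h)$ and $u$.

The plan stays at $h$ if $P(h)$ has one point, and otherwise it moves to the second point of $P(h)$. When followed after $h$, it produces exactly $P(h)$. This gives condition (a) of Definition 2.4 and assertions (i) and (ii).

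With $x=e(h)$, we have
$$B(xP(hu))\le B(P(h))+\delta(x)\quad\text{for all }u\in X.$$
For the prescribed move the two balances are equal, and for all other moves this is the claim. Hence (b) and (iii) hold. Condition (c) follows because the plan stays only in $T$, where $\delta(x)=0$. ∎

**Corollary 5.2 (ex ante and ex post equilibria).** *Under the hypotheses of Theorem 4.4, each of the three viewpoints admits a $\delta$-consistent plan for every $\delta>0$. If, in addition, $X$ is a closed subset of $\mathbb R^n$ and $q$ lies between two positive multiples of the Euclidean distance, then each viewpoint admits a $0$-consistent plan.*

**Proof.** Combine Theorems 4.4 and 5.1. In the second case, $W(x)$ is closed by continuity and bounded by (B2). ∎

These results also apply to constant structures that are not closed under addition. For example, let $m\ge3$ be odd, and let $f_1,\dots,f_m$ be continuous losses of $m$ voters, each bounded below. Take $C=\mathbb R^m_+$, $k=(1,\dots,1)$ and $\mathcal D\equiv\{v\mid\operatorname{median}(v)\ge0\}$. A move is then worthwhile when a majority gains at least its cost. Conditions (C1)–(C3) hold, so on a complete space farsighted traps exist for every $\varepsilon>0$, whether or not majority preference has cycles.

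### 5.2. Necessity of the Restrictions

**Example 5.3 (memory is needed).** In Example 3.1, no $\delta$-consistent plan depends on the current position alone. Suppose that one does, and let $S$ be the nonempty set of positions at which it stays. Any two distinct positions have the form $i,i+1$, and $B(i,i+1)>0$. So condition (c) forces $S=\{i\}$ for some $i$. The play from $i+1$ then ends at $i$ and has negative balance, contrary to (a). A similar need for history dependence arises in the classical example of Peleg and Yaari [23].

**Example 5.4 (resistance to move matters).** Let $X=\mathbb N$, $A(m,n)=\operatorname{sign}(n-m)$, and $q=\kappa$ off the diagonal. For every $\kappa>0$, Theorem 5.1 applies, although there is no myopic trap when $\kappa<1$.

For $\kappa=0$ there is no $\delta$-consistent plan. A self who stays at $m$ could move to $m+1$. By (a), the play would then end at some $n\ge m+1$, which contradicts (c).

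**Example 5.5 (the tolerance is needed without compactness).** Let $X=\{0,1,2,\dots\}$, and let $q=1$ off the diagonal. Put $A(x,u)=\varphi(x)-\varphi(u)$, where $\varphi(0)=3$ and $\varphi(n)=1/n$ for $n\ge1$. Every path from $0$ has balance less than $2$. By (a), moving from $0$ to $n$ yields at least $2-1/n$. Hence no plan is $0$-consistent.

**Example 5.6 (ties and continuity).** Let $X=\{-1\}\cup[0,1]$, $q(x,u)=|x-u|$ and $\gamma\ge1$. For $x,u\in[0,1]$, put
$$A(x,u)=2(x-u),\qquad A(-1,u)=-1,\qquad A(x,-1)=\begin{cases}1,&x>0,\\ \gamma,&x=0.\end{cases}$$
Consider any $\delta$-consistent plan. By (a), a play from a point of $(0,1]$ cannot end at $-1$. Consequently a self at $x\in(0,1]$ gains at least $x/2$ by moving to $x/2$, and by (c) she never stays. The play from $1$ therefore ends with a self who stays at $0$. By (a), every play from $-1$ remains at $-1$. So a move to $-1$ would give that self exactly $\gamma-1$.

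For $\gamma=1$ the data are continuous, and the trap at $0$ necessarily involves a tie. Thus deterrence cannot be required to be strict.

For $\gamma>1$, condition (c) fails and no $\delta$-consistent plan exists. Here $X$ is compact and $A$ is continuous in its second variable. Thus continuity in the first variable cannot be dropped.
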